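# UNIQUENESS OF EULER–LAGRANGE AND HAMILTONIAN FLOWS UNDER PARTIAL CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hamiltonian obtained by partial conjugation is convex in the costate. Suppose it is also locally Lipschitz, and semiconvex or semiconcave in each state coordinate, with bounds integrable in time. We show that five subgradient forms of the Euler–Lagrange and Hamiltonian conditions then admit at most one flow of bounded compression, the same for all five. Under linear growth of the gradient, this flow exists and preserves volume. Nothing is assumed about mixed second derivatives, and the vector field need not have bounded variation. The proof extends Ambrosio's uniqueness theorem to integrable, divergence-free fields whose variation on a band of high frequencies has an asymptotic bound independent of the width of the band. An example shows that individual trajectories can still be nonunique from a set of initial points of positive measure.

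**Keywords.** Subgradients, partial conjugation, Euler–Lagrange condition, Hamiltonian condition, separate convexity, regular Lagrangian flows.

## 1. Introduction

In the classical calculus of variations the Euler–Lagrange and Hamiltonian equations are equivalent, and they determine a volume-preserving flow of extremals. Without smoothness the equations split into several inclusions, which can have different solutions and many solutions from one initial point. We ask when they nevertheless determine a single flow.

Consider a Lagrangian and a Hamiltonian on $[0,T]\times\mathbb R^n\times\mathbb R^n$ related by

$$H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\},\qquad L(t,x,v)=\sup_p\{\langle p,v\rangle-H(t,x,p)\}.\tag{1.1}$$

Write $\partial$ for basic (limiting) subgradients and $\overline\partial$ for Clarke subgradients [2], always with $t$ fixed. Each of the following conditions is imposed on an absolutely continuous arc $(x,p)$ for almost every $t$:

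$$(\dot p,p)\in\partial L(t,x,\dot x),\qquad p\in\partial_vL(t,x,\dot x);\tag{1.2}$$

$$\dot p\in\operatorname{con}\{q\mid (q,p)\in\partial L(t,x,\dot x)\};\tag{1.3}$$

$$(\dot x,\dot p)\in\operatorname{con}\{(v,q)\mid (q,p)\in\partial L(t,x,v),\ p\in\partial_vL(t,x,v)\};\tag{1.4}$$

$$(-\dot p,\dot x)\in\overline\partial H(t,x,p);\tag{1.5}$$

$$\dot x\in\partial_pH(t,x,p),\qquad \dot p\in\partial_x(-H)(t,x,p).\tag{1.6}$$

Rockafellar [1] proved that Clarke's condition (1.5) implies Mordukhovich's condition (1.4) for Lipschitzian $H$. For certain composite Lagrangians he showed it to be equivalent to (1.2) and (1.6). Condition (1.3) was later dualized by Rockafellar [3] and Ioffe [4]. These results compare the conditions point by point and do not address whether they determine the motion.

Let $z=(x,p)$, and let $|S|$ denote Lebesgue measure. A *regular flow* for one of these conditions, on a measurable set $E\subset\mathbb R^{2n}$, is a measurable assignment of a solution $Z(\cdot,z)$ with $Z(0,z)=z$ to almost every $z\in E$, such that for some constant $C$

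$$|\{z\in E\mid Z(t,z)\in S\}|\le C|S|\quad\text{for all }t\text{ and all Borel sets }S.$$

This bounded compression requirement is the one used by DiPerna and Lions [5] and Ambrosio [6]. Our assumptions are as follows.

**(A1)** $H$ is finite, measurable in $t$ and convex in $p$. On each ball of $\mathbb R^{2n}$, both $|H(t,\cdot)|$ and its Lipschitz constant are bounded by an integrable function of $t$.

**(A2)** For each ball and each $i=1,\dots,n$, there are a sign and an integrable function $k$ such that $\pm H(t,x,p)+k(t)x_i^2$ is convex in $x_i$ on that ball, the other variables being fixed.

For global existence we add the growth condition

$$|\nabla H(t,z)|\le k_0(t)(1+|z|)\ \text{ a.e.},\qquad k_0\in L^1(0,T).\tag{1.7}$$

**Theorem 1.1.** *Assume* (A1) *and* (A2).

(a) *A regular flow for any one of (1.2)–(1.6) is a regular flow for all of them. Any two regular flows on the same set $E$ agree for almost every initial point.*

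(b) *Under (1.7) there is a regular flow $Z$ on $\mathbb R^{2n}$, and each map $Z(t,\cdot)$ preserves Lebesgue measure.*

(c) *Suppose that $H$ and $H^\nu$, $\nu=1,2,\dots$, satisfy* (A1), (A2) *and (1.7) with common bounds and signs, and that $L^\nu(t,x,\cdot)$ epi-converges to $L(t,x,\cdot)$ for every $(t,x)$. Then $\max_t|Z^\nu(t,z)-Z(t,z)|\to0$ locally in measure.*

The substance of the theorem is uniqueness. For Hamilton's equations themselves we need less than (A2): it suffices that the $n$ distributions $\partial^2H/\partial x_i^2$ be measures, finite on bounded sets (Theorem 5.1).

When $\nabla H$ has bounded variation, uniqueness follows from [6]. That covers concave-convex Hamiltonians and jointly semiconvex ones. It does not cover semiconvexity in $x$ alone, which is one of the two structural hypotheses placed on differential inclusions by Cannarsa and Wolenski [7]. Unmixed second derivatives do not control mixed ones in $L^1$, as Ornstein [8] showed. Conti, Faraco and Maggi [9] constructed a separately convex function whose gradient is not of bounded variation.

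The mixed derivatives in our setting are singular integrals of measures. Bouchut and Crippa [10] treat fields whose derivatives are singular integrals of $L^1$ functions, and Nguyen [11] treats singular integrals of $BV$ fields. Example 5.2 shows that (A1) and (A2) do not supply such representations. Bohun, Bouchut and Crippa [12] allow singular integrals of measures in an off-diagonal block of the derivative. The terms $\nabla_x\nabla_pH$, however, occupy the diagonal blocks, where they can separate nearby arcs exponentially.

After some background, we prove in Section 3 a uniqueness criterion for general divergence-free fields. In Section 4 we verify it by showing that the estimate ruled out by Ornstein does hold asymptotically on bands of frequencies. Section 5 returns to the optimality conditions.

The results concern flows and say nothing about an optimal arc whose initial point lies in the exceptional null set. Uniqueness of a flow is also weaker than uniqueness of trajectories from almost every point, cf. [13][14]. Example 5.3 shows that the stronger property fails under our hypotheses.

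## 2. Background on Subgradients and Flows

Put $J(\xi,\eta)=(\eta,-\xi)$, so that Hamilton's equations read $\dot z=J\nabla H(t,z)$. A locally Lipschitz function is strictly differentiable at a point exactly when its Clarke subgradient set there is a singleton [2].

**Proposition 2.1.** *Assume* (A1). *At a point where $H(t,\cdot)$ is strictly differentiable, each of (1.2)–(1.6) is equivalent to $\dot z=J\nabla H(t,z)$. Under* (A2), *almost every point is of this kind.*

**Proof.** Suppress $t$ and let $S(x,p)=\{(-q,v)\mid(q,p)\in\partial L(x,v)\}$. We first show that

$$S(x,p)\subset\overline\partial H(x,p).\tag{2.1}$$

This belongs to the dualization theory of [3][4], but a direct argument is short.

Since $\overline\partial H$ has closed graph, it suffices to treat a proximal subgradient of $L$. After translations and subtraction of an affine function, we may suppose that $L(0,0)=0$ and $L(x,v)\ge-c(|x|^2+|v|^2)$ near the origin. Convexity in $v$ then gives $H(0,\cdot)\ge H(0,0)=0$. We must show that $0\in\overline\partial H(0,0)$.

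If this fails, separation provides a direction $(\xi,\eta)$ and numbers $\alpha,\delta>0$ with

$$H(s\xi,p)\ge H(0,p-s\eta)+\alpha s\ge\alpha s$$

for $|p|\le\delta$ and small $s>0$. Also $H(s\xi,0)\le Ks$ for some $K>0$. Hence $H(s\xi,p)+Ks|p|^2/\delta^2$ attains its minimum over $|p|\le\delta$ at an interior point $p_s$. Then $v_s=-2Ksp_s/\delta^2$ belongs to $\partial_pH(s\xi,p_s)$, so

$$L(s\xi,v_s)=\langle p_s,v_s\rangle-H(s\xi,p_s)\le-\alpha s.$$

Since $v_s=O(s)$, this contradicts the lower bound on $L$. Thus (2.1) holds.

In the other direction, [1, Thm. 3.1] states that

$$(-q,v)\in-\partial(-H)(x,p)\ \Longrightarrow\ (q,p)\in\partial L(x,v),\quad p\in\partial_vL(x,v).\tag{2.2}$$

At a point of strict differentiability, (2.1) and (2.2) give the assertion for (1.2)–(1.4). For (1.5) and (1.6) it is immediate.

Under (A2), each partial derivative of $H$ lies between the forward and backward difference quotients of step $s$, up to a locally uniform error $O(s)$. These quotients are continuous. Therefore $\nabla H$ is continuous relative to its domain, and $H$ is strictly differentiable wherever it is differentiable. Rademacher's theorem finishes the proof. □

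Now let $d\ge2$. A *family of arcs* is a measurable map $\gamma$ from a finite measure space $(\Omega,\pi)$ into $\mathcal C([0,T];\mathbb R^d)$. It is *regular* if, for some $C$, one has $\pi\{\gamma(t)\in S\}\le C|S|$ for all $t$ and Borel $S$. By Fubini's theorem, almost every arc of a regular family spends zero time in any given null subset of $[0,T]\times\mathbb R^d$. Vector fields therefore need only be defined almost everywhere.

We say that a field $b(t,z)$ has the *uniqueness property* if any two regular families $\gamma^1,\gamma^2$ of integral curves of $b$, on the same space and with $\gamma^1(0)=\gamma^2(0)$, coincide $\pi$-almost everywhere. This implies uniqueness of regular flows.

**Theorem 2.2** (Ambrosio [6]; see [15] for unbounded fields). *Let $u\in L^1(0,T;BV(\mathbb R^d;\mathbb R^d))$ with $\operatorname{div}u=0$. Then $u$ has the uniqueness property and has a regular flow on $\mathbb R^d$.*

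The theorem applies equally on subintervals and in reversed time. We need a consequence in which the starting time varies with the arc.

A *pair with lifetimes* consists of measurable times $\sigma\le\tau$ and two families $\gamma^1,\gamma^2$, absolutely continuous on $[\sigma,\tau]$ and extended as constants outside it, such that

$$\pi\{\sigma<t<\tau,\ \gamma^i(t)\in S\}\le|S|\quad\text{for all }t,\ S\text{ and }i=1,2.\tag{2.3}$$

The next fact is a simple case of the untangling of trajectories studied by Bianchini and Bonicatto [16].

**Proposition 2.3.** *Let $u$ be as in Theorem 2.2. If a pair with lifetimes consists of integral curves of $u$ on $[\sigma,\tau]$ and $\gamma^1(\sigma)=\gamma^2(\sigma)$, then $\gamma^1=\gamma^2$ almost everywhere on $\Omega$.*

**Proof.** Otherwise we can restrict to a set of positive measure on which $\sigma<t_0<\tau$ and $\gamma^1(t_0)\ne\gamma^2(t_0)$, for a fixed rational $t_0$. Let $\beta^i$ be the arc on $[0,t_0]$ obtained by following the backward regular flow from $\gamma^i(t_0)$. By (2.3), both $\beta^i$ are regular families.

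For each rational $s<t_0$, backward uniqueness on the set $\{\sigma<s\}$ gives $\beta^i=\gamma^i$ on $[s,t_0]$. By continuity, $\beta^1(\sigma)=\beta^2(\sigma)$.

Now follow $\beta^1$ until time $\sigma$ and $\beta^2$ afterward. This defines a regular family of integral curves that agrees with $\beta^1$ at time $0$ and differs from it at $t_0$, contrary to Theorem 2.2. □

## 3. A Uniqueness Theorem

Fix a real Schwartz function $\varphi$ on $\mathbb R^d$ whose Fourier transform is supported in the unit ball and equals $1$ near the origin. Put $\varphi_r(z)=r^{-d}\varphi(z/r)$ and $b_r=\varphi_r*b$. Convolutions and derivatives act on $z$ only, and $\|\cdot\|_1$ is the $L^1$ norm in all the variables present. We write $B(z,r)$ for balls and $B_r=B(0,r)$.

**Theorem 3.1.** *Let $b\in L^1((0,T)\times\mathbb R^d;\mathbb R^d)$ with $\operatorname{div}b=0$, and suppose that*

$$V:=\sup_{0<\lambda<1}\ \limsup_{r\searrow0}\ \|\nabla b_{\lambda r}-\nabla b_r\|_1<\infty.\tag{3.1}$$

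*Then $b$ has the uniqueness property.*

Every field in Theorem 2.2 satisfies (3.1). But because the limit in $r$ is taken first, (3.1) also allows $\|\nabla b_r\|_1\to\infty$.

The idea is that on a band of scales $[\lambda r,r]$ the field looks like a linear field plus one of bounded variation. The second part rarely carries the distance between two arcs across a very wide band, so the linear part must be large during the crossing. Different bands are crossed at different times, however, and this will bound the average contribution of the linear part independently of $\lambda$.

The counting of scales is in the spirit of Crippa and De Lellis [17]. Frames moving with a mollified flow are familiar in fluid mechanics, cf. Yang [18]. The local estimate we need comes from Theorem 2.2 by a compactness argument of the kind used in the stability theory of [5][6]. It is essential that the estimate be linear in the variation.

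**Lemma 3.2.** *For all $\varepsilon,\rho>0$, every sufficiently small $\delta>0$ has the following property. Let $W$ be a compact interval, and let $u$ be a divergence-free field on $W\times B_3$ with*

$$M:=\int_W\|u(t,\cdot)\|_{W^{1,1}(B_3)}\,dt\le1.$$

*Consider a pair with lifetimes $[\sigma,\tau]\subset W$ and values in $\overline B_1$, such that*

$$|\gamma^1(\sigma)-\gamma^2(\sigma)|\le\delta,\qquad|\gamma^1(\tau)-\gamma^2(\tau)|\ge\rho.$$

*Then*

$$\pi(\Omega)\le\varepsilon M+D/\delta,\quad\text{where }\ D:=\sum_{i=1}^2\int_\Omega\int_\sigma^\tau|\dot\gamma^i-u(t,\gamma^i)|\,dt\,d\pi.\tag{3.2}$$

**Proof.** Suppose there are counterexamples with $\delta_\nu\to0$. Their masses $m_\nu=\pi_\nu(\Omega_\nu)$ satisfy $M_\nu<m_\nu/\varepsilon$ and $D_\nu<\delta_\nu m_\nu$. Let $q=d/(d-1)$. From (2.3) and the inequalities of Hölder and Sobolev,

$$(\rho-\delta_\nu)m_\nu\le D_\nu+2m_\nu^{1/d}\int_{W_\nu}\|u_\nu(t,\cdot)\|_{L^q(B_3)}\,dt\le\delta_\nu m_\nu+CM_\nu m_\nu^{1/d}.$$

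Hence $(\rho-2\delta_\nu)m_\nu^{1-1/d}\le C\min\{1,m_\nu/\varepsilon\}$. For large $\nu$, the masses are therefore bounded above and away from zero. In particular $D_\nu\to0$.

We make two normalizations. First use

$$\int^t\big(\|u_\nu(s,\cdot)\|_{W^{1,1}(B_3)}+c_\nu\big)\,ds$$

as a new time, with $c_\nu>0$ chosen so that the interval becomes $[0,2]$. This preserves $D_\nu$ and (2.3), and the transformed field has $W^{1,1}(B_3)$ norm at most $1$ at each time.

Next take $\chi\in\mathcal C_c^\infty(B_3)$ equal to $1$ near $\overline B_2$. The function $\operatorname{div}(\chi u_\nu)=\langle\nabla\chi,u_\nu\rangle$ is bounded in $L^q$ and has mean zero on the annulus $B_3\setminus\overline B_2$. On such functions the divergence has a bounded linear right inverse with values in $W_0^{1,q}$ of the annulus, by Bogovskii's theorem [19, Thm. III.3.1]. Subtract the resulting field from $\chi u_\nu$. Without changing $u_\nu$ on $B_2$, we have made it divergence-free on $\mathbb R^d$, supported in $\overline B_3$, and bounded in $L^\infty(0,2;W^{1,1})$.

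A subsequence converges weakly in $L^q$ to a divergence-free field $u\in L^\infty(0,2;BV)$. For the arcs, Hölder's inequality gives

$$\int\sup_{|t-s|\le h}|\gamma^i(t)-\gamma^i(s)|\,d\pi_\nu\le Ch^{1/d}+D_\nu.$$

The laws of $(\sigma,\tau,\gamma^1,\gamma^2)$ are thus tight, and a further subsequence converges weakly to a nonzero measure $\pi$. Almost everywhere for $\pi$,

$$\gamma^1(\sigma)=\gamma^2(\sigma),\qquad|\gamma^1(\tau)-\gamma^2(\tau)|\ge\rho.\tag{3.3}$$

Condition (2.3) passes to the limit for open $S$, since the event in it is then open. It follows for all Borel $S$.

It remains to see that the limiting arcs are integral curves of $u$. For a field $c$ put

$$F_c(\sigma,\tau,\gamma)=\sup_{\sigma\le t\le\tau}\Big|\gamma(t)-\gamma(\sigma)-\int_\sigma^tc(s,\gamma(s))\,ds\Big|.$$

Let $u_\nu^\alpha$ and $u^\alpha$ be spatial mollifications at scale $\alpha$. They differ from $u_\nu$ and $u$ by at most $C\alpha$ in $L^1$. By (2.3), for either arc,

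$$\int F_{u_\nu^\alpha}\,d\pi_\nu\le C\alpha+D_\nu.$$

For fixed $\alpha$, the fields $u_\nu^\alpha$ are uniformly bounded and uniformly Lipschitz in $z$, and for each $z$ they converge weakly in $t$ to $u^\alpha$. Approximating $\gamma$ by step functions shows that $F_{u_\nu^\alpha}\to F_{u^\alpha}$ pointwise. These functionals are uniformly bounded and uniformly Lipschitz, so the convergence is uniform on compact sets. By tightness, $\int F_{u^\alpha}\,d\pi\le C\alpha$.

Applying (2.3) for $\pi$, we obtain $\int F_u\,d\pi\le2C\alpha$ for every $\alpha$. Thus the arcs are integral curves of $u$ on $[\sigma,\tau]$, and (3.3) contradicts Proposition 2.3. □

**Proof of Theorem 3.1.** *Step 1: estimates at one scale.* There is a constant $C_b$ such that, for all $r>0$,

$$\|b-b_r\|_1\le C_br,\qquad\int_0^T\!\!\int\sup_{B(z,7r)}|\nabla^2b_r(t,\cdot)|\,dz\,dt\le C_b/r.\tag{3.4}$$

To see this, put $f_r=b_{r/2}-b_r$. The norms $\|\nabla f_r\|_1$ are bounded for small $r$ by (3.1), and for the remaining $r$ because $b\in L^1$. The spectrum of $f_r$ lies in an annulus of radii comparable to $1/r$. Bernstein's inequalities give $\|f_r\|_1\le Cr$ and $\|\nabla^2f_r\|_1\le C/r$.

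Summing over smaller dyadic scales yields the first bound, and summing over larger ones yields $\|\nabla^2b_r\|_1\le C/r$. Finally, $\nabla^2b_r=\varphi_{cr}*\nabla^2b_r$ for a fixed small $c$, and the function $z\mapsto\sup_{B(z,7r)}|\varphi_{cr}|$ has a finite integral independent of $r$. This gives the second bound.

For $0<\mu<1$, decompose

$$b=a+w+e,\qquad a=b_r,\quad w=b_{\mu r}-b_r,\quad e=b-b_{\mu r},$$

and define

$$g_R(t,z)=r\sup_{B(z,Rr)}|\nabla^2a(t,\cdot)|+r^{-d}\int_{B(z,Rr)}\big(|\nabla w|+|w|/r\big),$$

$$G=|\nabla a|+g_7+|b-a|/r.$$

By (3.1) and (3.4), there is a constant $C_1$, *independent of $\mu$*, such that

$$\|g_7\|_1+\|b-a\|_1/r\le C_1,\qquad\|e\|_1\le C_1\mu r\tag{3.5}$$

for all $r$ below a threshold depending on $\mu$.

*Step 2: choice of a band.* Suppose the uniqueness property fails. After restricting and rescaling $\pi$, we have two families of integral curves with compression constant $1$, with $\pi(\Omega)=\theta>0$, and with

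$$\gamma^1(0)=\gamma^2(0),\qquad\max_t|\gamma^1(t)-\gamma^2(t)|\ge r_*>0\quad\text{on }\Omega.$$

For $0<s\le r_*$, let $\tau(s)$ be the first time at which $|\gamma^1-\gamma^2|=s$.

Let $\kappa\le1/2$ be a positive constant depending only on $d$, to be specified in Step 3. Put $\Gamma=2(V+2+C_1)/\theta$, and fix an even integer $N\ge8\Gamma/\kappa$.

Now let $0<\varepsilon<1$. Starting from $\rho_0=1/4$, choose $\rho_0>\rho_1>\dots>\rho_N>0$ so that Lemma 3.2 holds with $\rho=\rho_j/2$ and $\delta=2\rho_{j+1}$ for each $j<N$. Set

$$\lambda=\rho_N/\rho_0,\qquad\mu=\varepsilon\rho_N.$$

Choose $r_1\le r_*$ so small that (3.5) and $\|\nabla b_{\lambda r}-\nabla b_r\|_1\le V+1$ hold for all $r\le r_1$. Put $r_k=\lambda^{k-1}r_1$.

For each point of $\Omega$, the intervals $J_k=[\tau(\rho_Nr_k),\tau(\rho_0r_k)]$ have disjoint interiors. For all $k\le K$,

$$|\nabla b_{r_k}|\le|\nabla b_{r_1}|+\sum_{l<K}|\nabla b_{r_{l+1}}-\nabla b_{r_l}|.$$

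The right side does not depend on $k$. Disjointness and the compression bound therefore give

$$\sum_{k=1}^K\int_\Omega\int_{J_k}|\nabla b_{r_k}(t,\gamma^1)|\,dt\,d\pi\le\|\nabla b_{r_1}\|_1+K(V+1).$$

For large $K$, some term on the left is at most $V+2$. Fix such a $k$ and take $r=r_k$ from now on. By (3.5) and Markov's inequality, the set

$$\Omega'=\Big\{\int_{J_k}G(t,\gamma^1(t))\,dt\le\Gamma\Big\}$$

has measure at least $\theta/2$. Divide $J_k$ into the intervals

$$I_j=[\tau(\rho_{j+1}r),\tau(\rho_jr)],\qquad0\le j<N.$$

*Step 3: removal of the linear part.* Let $Y_t(y)$ be the flow of the field $a$, which is smooth in $z$. This flow preserves Lebesgue measure. For each $y$ put

$$c_y(t)=|\nabla a(t,Y_t(y))|+g_6(t,Y_t(y)).$$

Divide $[0,T]$ into finitely many *windows* at the first times when $\int_0^tc_y$ reaches $\kappa,2\kappa,\dots$. The division points are measurable in $y$.

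On a window $W$, solve $\dot Q=\nabla a(t,Y_t)Q$ with $Q=I$ at the left endpoint. Then $\det Q=1$ and $|Q^{\pm1}|\le e^\kappa<2$. In the coordinates $z=Y_t+rQ(t)\zeta$, an integral curve of $b$ satisfies

$$\dot\zeta=u(t,\zeta)+r^{-1}Q^{-1}e(t,z),$$

where

$$u(t,\zeta)=r^{-1}Q^{-1}\big[w(t,z)+a(t,z)-a(t,Y_t)-\nabla a(t,Y_t)(z-Y_t)\big].$$

The field $u$ is divergence-free. Since $|\zeta|<3$ implies $|z-Y_t|<6r$, Taylor's formula gives

$$\|u(t,\cdot)\|_{W^{1,1}(B_3)}\le C_d\,g_6(t,Y_t).$$

We specify $\kappa=\min\{1/2,1/C_d\}$, so that $M\le1$ on every window.

Let $\Omega(y,W,j)$ be the subset of $\Omega$ where $I_j\subset W$ and both arcs stay within $r/2$ of $Y_t(y)$ throughout $I_j$. On this set, with the measure $r^{-d}\pi$, the transformed arcs form a pair with lifetimes $I_j$ and values in $\overline B_1$. Their distance starts at no more than $2\rho_{j+1}$ and ends at no less than $\rho_j/2$. Their defect in (3.2) satisfies

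$$D\le4r^{-d-1}\int_W\int_{B(Y_t,r)}|e|\,dz\,dt.$$

Lemma 3.2 therefore yields

$$\pi(\Omega(y,W,j))\le\varepsilon C_dr^d\int_Wg_6(t,Y_t)\,dt+\frac2{\rho_Nr}\int_W\int_{B(Y_t,r)}|e|\,dz\,dt.$$

Let $\Omega(y)$ be the union of these sets over $W$ and $j$. Sum the last inequality and integrate over $y$. Since $Y_t$ preserves measure, (3.5) and the choice $\mu=\varepsilon\rho_N$ give

$$\int_{\mathbb R^d}\pi(\Omega(y))\,dy\le C_2N\varepsilon r^d,\tag{3.6}$$

where $C_2$ depends only on $d$ and $C_1$. The number of windows does not enter.

*Step 4: each pair in $\Omega'$ is seen by many frames.* Fix a point of $\Omega'$. Group the intervals $I_j$ into $N/2$ consecutive pairs. One of the unions $I=I_j\cup I_{j+1}$ satisfies

$$\int_IG(t,\gamma^1)\,dt\le2\Gamma/N\le\kappa/4.$$

Let $s$ be the left endpoint of $I$, and take any $y$ with $|Y_s(y)-\gamma^1(s)|\le r/8$. These $y$ form a set of measure $|B_1|(r/8)^d$.

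As long as $|Y_t-\gamma^1(t)|\le r$, the definitions give

$$\frac d{dt}|Y_t-\gamma^1|\le rG(t,\gamma^1),\qquad c_y(t)\le2G(t,\gamma^1).$$

The first inequality keeps $|Y_t-\gamma^1|\le r/4$ throughout $I$. Since $|\gamma^1-\gamma^2|\le r/4$ there, both arcs stay within $r/2$ of $Y_t$.

The second inequality gives $\int_Ic_y\le\kappa/2$, so $I$ contains at most one division point. Hence one of $I_j$, $I_{j+1}$ lies in a single window, and our point belongs to $\Omega(y)$.

By Fubini's theorem and (3.6),

$$|B_1|\,8^{-d}\,\theta/2\le C_2N\varepsilon.$$

None of $\theta$, $C_2$, $N$ depends on $\varepsilon$. Taking $\varepsilon$ small gives a contradiction. □

## 4. Application to Unmixed Derivatives

Let $\mathcal A$ be a homogeneous differential operator of order $\ell$ on $\mathbb R^d$, with constant real coefficients, acting on vector-valued functions. Denote its symbol by $\mathcal A(\xi)$. We impose two conditions.

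**(B1)** $\mathcal A(\xi)$ is injective for every real $\xi\ne0$.

**(B2)** There is a number $N_0$ such that, for each real vector $P\ne0$, at most $N_0$ lines $\mathbb R\xi$ satisfy $P\in\operatorname{range}\mathcal A(\xi)$.

**Theorem 4.1.** *Assume* (B1) *and* (B2). *Let $f\in L^1((0,T)\times\mathbb R^d)$, and suppose that $\mathcal Af$ is a measure of finite total variation $\|\mathcal Af\|$. Then for every $\psi$ with $\widehat\psi\in\mathcal C_c^\infty(\mathbb R^d\setminus\{0\})$,*

$$\limsup_{r\searrow0}\|\psi_r*\nabla^\ell f\|_1\le C\,\|\psi\|_1\,\|\mathcal Af\|,\tag{4.1}$$

*where $C$ depends only on $\mathcal A$.*

The proof freezes the direction of the measure $\mathcal Af$ and uses the symbol away from the frequencies compatible with that direction. This idea goes back to De Philippis and Rindler [20]. What matters here is that the bound depends on $\psi$ only through $\|\psi\|_1$.

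**Proof.** We may assume $\psi\neq0$. For $\xi\ne0$, let $\mathcal A(\xi)^\dagger$ be the Moore–Penrose inverse, and let $\Pi(\xi)$ be the orthogonal projection onto $(\operatorname{range}\mathcal A(\xi))^\perp$. Put

$$\Theta(\xi)P=\xi^{\otimes\ell}\otimes\mathcal A(\xi)^\dagger P.$$

Both $\Theta$ and $\Pi$ are smooth and constant on punctured lines through the origin. The multiplier $\Theta$ carries $\mathcal Af$ to $\nabla^\ell f$.

Fix a unit vector $P$, and choose a unit vector $e$ on each of its lines in (B2). Off these lines, $\Pi(\xi)P\ne0$. Fix $\chi_0\in\mathcal C_c^\infty(\mathbb R^{d-1})$ equal to $1$ near $0$, and put

$$\chi(\xi)=\sum_e\chi_0(\xi_e/\delta),$$

where $\xi_e$ is the component of $\xi$ in $e^\perp\cong\mathbb R^{d-1}$. For small $\delta$, the terms have disjoint supports within a neighborhood of $\operatorname{supp}\widehat\psi$. We can therefore define a matrix-valued Schwartz kernel $K$ by

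$$\widehat K(\xi)P'=\widehat\psi(\xi)\,\Theta(\xi)\Big[P'-(1-\chi(\xi))\frac{\langle\Pi(\xi)P,P'\rangle}{|\Pi(\xi)P|^2}\,P\Big].$$

The correction term vanishes on the range of $\mathcal A(\xi)$. Consequently

$$K_r*\mathcal Af=\psi_r*\nabla^\ell f\quad\text{for all }r>0.\tag{4.2}$$

On the other hand, $\widehat KP=\chi\widehat\psi\,\Theta P$. Thus

$$KP=\sum_e m_{e,\delta}*\big(\psi\,\Theta(e)P+h_e\big),\qquad\widehat h_e=\widehat\psi\,(\Theta-\Theta(e))P,$$

where $m_{e,\delta}$ is the measure on $e^\perp$ with density $\delta^{d-1}\check\chi_0(\delta\,\cdot)$. Its total variation is $\|\check\chi_0\|_1$.

Because $\widehat h_e$ vanishes on $\mathbb Re$, the function $h_e$ has integral zero on every hyperplane parallel to $e^\perp$. Hence

$$\|m_{e,\delta}*h_e\|_1\le\int|h_e(z)|\ \|\check\chi_0(\cdot-\delta z_e)-\check\chi_0\|_1\,dz\longrightarrow0\quad\text{as }\delta\searrow0.$$

For small $\delta$ we obtain

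$$\|KP\|_1<C\|\psi\|_1,\qquad C=N_0\|\check\chi_0\|_1\sup|\Theta|+1.$$

With $K$ fixed, this inequality persists for unit vectors near $P$. By compactness there are finitely many kernels $K^j$, all satisfying (4.2), such that every unit vector satisfies the inequality with one of them.

Write $\mathcal Af=P(t,z)\,|\mathcal Af|$. Given $\varepsilon>0$, choose disjoint compact sets $S_j$ that carry all but $\varepsilon$ of $|\mathcal Af|$, with $\|K^jP(t,z)\|_1<C\|\psi\|_1$ on $S_j$. Take a continuous partition of unity $\{\eta_j\}$ with $\eta_j=1$ on $S_j$. By (4.2),

$$\|\psi_r*\nabla^\ell f\|_1\le\sum_j\iint\eta_j(t,z+ry)\,|K^j(y)P(t,z)|\,dy\,d|\mathcal Af|(t,z).$$

As $r\searrow0$, dominated convergence bounds the limit of the right side by

$$C\|\psi\|_1\|\mathcal Af\|+\varepsilon\max_j\|K^j\|_1.$$

Letting $\varepsilon\searrow0$ proves (4.1). □

**Corollary 4.2.** *Let $H$ satisfy* (A1), *except possibly for convexity. Suppose that the $2n$ distributions $\partial^2H/\partial z_i^2$ are finite measures on $(0,T)\times B_R$ for every $R$. Then $J\nabla H$ has the uniqueness property.*

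**Proof.** Arcs on $[0,T]$ are bounded, so it suffices to consider pairs that stay in a fixed ball. We may then replace $H$ by $f=\chi H$, where $\chi(z)$ is a smooth cutoff equal to $1$ near that ball. The field $b=J\nabla f$ is integrable and divergence-free, and

$$\mathcal Af=(\partial_1^2f,\dots,\partial_d^2f),\qquad d=2n,$$

is a finite measure.

The symbol $(\xi_1^2,\dots,\xi_d^2)$ satisfies (B1), and it satisfies (B2) with $N_0=2^{d-1}$. Apply Theorem 4.1 with $\psi=\varphi_\lambda-\varphi$. Since $\|\psi\|_1\le2\|\varphi\|_1$ for every $\lambda$, condition (3.1) holds, and Theorem 3.1 applies. □

The argument is not confined to Hamiltonian fields.

**Corollary 4.3.** *Let $\mathcal A$ be of first order, with $\mathcal A(\xi)$ injective on $\mathbb C^d$ for every complex $\xi\ne0$. If $b\in L^1((0,T)\times\mathbb R^d;\mathbb R^d)$ is divergence-free and $\mathcal Ab$ is a finite measure, then $b$ has the uniqueness property.*

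**Proof.** Fix a real $P\ne0$. The pairs $([\xi],[a])$ with $\mathcal A(\xi)a\in\mathbb CP$ form a complex projective variety. In the Segre embedding it misses the hyperplane given by the bilinear equation $\langle P,\mathcal A(\xi)a\rangle=0$, so it is finite. Finite sets in a semialgebraic family have bounded cardinality, and (B2) follows. Apply Theorems 4.1 and 3.1 as before. □

This includes divergence-free fields of bounded deformation, for which $\mathcal A$ is the symmetric gradient. Special fields of bounded deformation were treated in [21]. Fields of bounded deformation are also studied in the recent preprint [22], and we claim no priority for that case. There the uncontrolled part of the derivative is a rotation, which does not change distances.

## 5. Application to Optimal Control

Partial conjugation supplies half of the hypotheses of Corollary 4.2 automatically.

**Theorem 5.1.** *Assume* (A1), *and suppose that $\partial^2H/\partial x_i^2$, $i=1,\dots,n$, are finite measures on $(0,T)\times B_R$ for every $R$. Then $J\nabla H$ has the uniqueness property. Under (1.7) it has a regular flow $Z$ on $\mathbb R^{2n}$, which preserves Lebesgue measure.*

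*Suppose further that fields $J\nabla H^\nu$ satisfy a common bound of the form (1.7), have measure-preserving flows $Z^\nu$, and converge to $J\nabla H$ in $L^1((0,T)\times B_R)$ for every $R$. Then $\max_t|Z^\nu-Z|\to0$ locally in measure.*

**Proof.** By convexity, $\partial^2H/\partial p_i^2$ is a nonnegative distribution, hence a measure. Testing against a spatial cutoff and using (A1) shows that its mass on $(0,T)\times B_R$ is finite. Corollary 4.2 gives the first assertion.

The rest follows the usual passage from uniqueness to existence and stability, cf. [15]. Sequences $H^\nu$ as in the statement exist, by mollification in $z$. Take any such sequence, and put $b^\nu=J\nabla H^\nu$ and $b=J\nabla H$.

For a ball $E$, let $\eta^\nu$ be the image of Lebesgue measure on $E$ under $z\mapsto Z^\nu(\cdot,z)$. By Gronwall's inequality, these arcs are equicontinuous and lie in a fixed ball $B_R$. A subsequence of $\eta^\nu$ therefore converges weakly to a measure $\eta$, which has compression constant $1$. For any bounded continuous field $c$,

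$$\int\max_t\Big|\gamma(t)-\gamma(0)-\int_0^tc(s,\gamma)\,ds\Big|\,d\eta^\nu\le\|b^\nu-c\|_{L^1((0,T)\times B_R)}.$$

Pass to the limit, and then let $c\to b$ in $L^1$. This shows that $\eta$ is concentrated on integral curves of $b$.

Disintegrate $\eta=\int_E\eta_z\,dz$ according to the initial point. The uniqueness property, applied to $\int_E\eta_z\otimes\eta_z\,dz$, shows that almost every $\eta_z$ is concentrated on one arc $Z(\cdot,z)$. Uniqueness also shows that $Z$ does not depend on the ball, the sequence or the subsequence.

Thus the whole sequence $\eta^\nu$ converges to $\eta$. Test this convergence against $\min\{1,\|\gamma-\widetilde Z(\gamma(0))\|_\infty\}$, where $\widetilde Z$ is a continuous map into path space approximating $Z$ in measure on $E$. It follows that $Z^\nu\to Z$ in measure on $E$.

Finally, let $f$ be continuous with compact support. By Gronwall's inequality in reversed time, the functions $f(Z^\nu(t,\cdot))$ vanish outside a common ball. Hence

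$$\int f(Z(t,z))\,dz=\lim_\nu\int f(Z^\nu(t,z))\,dz=\int f(z)\,dz.\qquad\square$$

**Proof of Theorem 1.1.** Under (A2), the distributions $\pm\partial^2H/\partial x_i^2+2k(t)$ are nonnegative on the corresponding balls. Testing against cutoffs verifies the hypothesis of Theorem 5.1.

By Proposition 2.1 and bounded compression, almost every arc of a regular flow is at a point of strict differentiability for almost every $t$. The regular flows for each of (1.2)–(1.6) are therefore exactly those of $J\nabla H$. Parts (a) and (b) follow from Theorem 5.1.

In (c), epi-convergence of the Lagrangians is equivalent to pointwise convergence of their finite conjugates [23, Thms. 7.17 and 11.34]. Convexity in each $p_i$, together with the common bounds in (A2), gives convergence of each partial derivative wherever the derivatives of $H$ and of all the $H^\nu$ exist. By (1.7) and dominated convergence, $\nabla H^\nu\to\nabla H$ in $L^1((0,T)\times B_R)$ for every $R$. Theorem 5.1 applies again. □

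The first example separates our hypotheses from those of the earlier theory. Riesz products have been applied to Ornstein's phenomenon by Kazaniecki and Wojciechowski [24].

**Example 5.2.** *There is a periodic $\mathcal C^1$ function $h$ on $\mathbb R^2$ such that $H=h+\frac12(x^2+p^2)$ is convex in each variable, but $h_x$ has no representation*

$$h_x=\sum_{j=1}^m\Theta_j(D)f_j+g.\tag{5.1}$$

*Here the $f_j$ are periodic $BV$ functions, the multipliers $\Theta_j$ are homogeneous of degree zero and continuous off the origin, and the Fourier coefficients of $g_x$ tend to zero.*

The condition on $g$ holds whenever $g_x$ is a finite sum of singular integrals of $L^1$ functions. The example thus lies outside the periodic versions of the classes in [6] and [10], and of the class in [11] for such multipliers, even when these classes are added together. It can be used as a summand in time-dependent Hamiltonians of any dimension.

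**Proof.** Take positive integers $\lambda_k$ with $\lambda_k\ge10^k\lambda_{k-1}$, and put $n_k=\lambda_k(1,(-1)^k)$. Let

$$\mu=\prod_{k\ge1}\big(1+\cos\langle n_k,z\rangle\big),$$

a nonzero nonnegative periodic measure, and solve $\Delta h=\mu-1$.

The frequencies introduced by the $k$th factor lie within $2|n_{k-1}|$ of $\pm n_k$, and their coefficients sum to $2^{k-1}$. Hence the Fourier series of $\nabla h$ converges absolutely, and

$$|h_{xx}-h_{pp}|\le\sum_{k\ge2}2^{k+1}\lambda_{k-1}/\lambda_k\le1.$$

Since $\Delta h\ge-1$, we get $h_{xx}\ge-1$ and $h_{pp}\ge-1$. This proves the convexity assertion.

For a periodic distribution $\nu$, let $\nu^+$ and $\nu^-$ denote limits, coefficient by coefficient, of $e^{-i\langle n_k,z\rangle}\nu$ along subsequences of even and odd $k$. For fixed $n$ and large $k$ we have $\widehat\mu(n+n_k)=\widehat\mu(n)/2$. By density of trigonometric polynomials, $(F\mu)^\pm=F\mu/2$ for every $F\in L^1(\mu)$. If $\nu$ is a measure singular to $\mu$, then $\nu^\pm$ exist along subsequences, are dominated by $|\nu|$, and so are singular to $\mu$.

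Suppose (5.1) holds, and let $F_j\mu$ be the part of $\nabla f_j$ that is absolutely continuous with respect to $\mu$. The Fourier coefficient of $\nabla f_j$ at $\xi$ is parallel to $\xi$, so $(\nabla f_j)^\pm$ is parallel to $(1,\pm1)$. Thus $F_j$ is parallel to both vectors and must vanish.

It follows that $(h_{xx})^+=\sum_j\Theta_j(1,1)(\partial_xf_j)^+$ is singular to $\mu$. But $\widehat{h_{xx}}(\xi)=\widehat\mu(\xi)\xi_1^2/|\xi|^2$ for $\xi\neq0$, which gives $(h_{xx})^+=\mu/4$. This is a contradiction. □

The second example shows that bounded compression cannot be omitted from Theorem 1.1, even for the unconvexified Euler–Lagrange condition.

**Example 5.3.** *There is a Lipschitz Hamiltonian $H(x,p)$ on $\mathbb R^2$, convex in each variable, such that for small $T$ condition (1.2) has infinitely many solutions from each point of a set of positive area.*

**Proof.** Let $C\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$. On each of its gaps $(\alpha,\beta)$ put

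$$\rho(w)=\frac{(w-\alpha)(\beta-w)}{2(\beta-\alpha)},$$

and put $\rho=0$ elsewhere. Then $\rho$ is $\frac12$-Lipschitz, and $\rho\rho''\ge-\frac18$ on the gaps. With $u=p+x$ and $w=p-x$, define the Lipschitz function

$$H=\frac w8+\begin{cases}\dfrac{u^2}{2\rho(w)}+\dfrac{\rho(w)}2&\text{if }|u|<\rho(w),\\[2mm]|u|&\text{otherwise.}\end{cases}$$

Where $|u|<\rho$, put $s=u/\rho$. The two unmixed second derivatives there are

$$\frac{(1\pm s\rho')^2}\rho+\frac{\rho''(1-s^2)}2\ge\frac{1/4-1/16}\rho>0.$$

Along a line parallel to the $x$-axis or the $p$-axis, both $u-\rho(w)$ and $u+\rho(w)$ are strictly increasing. The line therefore meets $\{|u|\le\rho\}$ either in one point, where $H$ has a convex kink, or in an interval over a single gap, at whose ends the derivatives match. Thus $H$ is convex in each variable.

On $u=0$, over a gap, we have $H_u=0$ and $H_w=\frac18+\frac12\rho'$. Every gap therefore contains a smooth critical point of $H$, and these accumulate at each point of $\Sigma=\{u=0,\ w\in C\}$. At the critical points, (2.2) gives

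$$(0,p)\in\partial L(x,0),\qquad p\in\partial_vL(x,0),\qquad L(x,0)=-H(x,p).$$

The last two relations pass to the limit by continuity of $H$, and then so does the first. Hence a constant arc at any point of $\Sigma$ satisfies (1.2).

Where $|u|>\rho(w)$, Hamilton's equations read $\dot u=\frac14$ and $\dot w=-2\operatorname{sign}u$. At a density point $w_0$ of $C$ we have $\rho(w)=o(|w-w_0|)$. So for some $t_0>0$, and for all $w_0$ in a subset of $C$ of positive measure, the arc

$$u=t/4,\qquad w=w_0-2|t|$$

lies in that region when $0<|t|\le t_0$.

The incoming halves of these arcs fill a set of positive area. Take $T\le t_0$, and start from any point of this set whose travel time to $\Sigma$ is less than $T$. A solution of (1.2) can travel to $\Sigma$, rest there for an arbitrary time, and leave along the outgoing half. □
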